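# Frank-Wolfe is Optimal, Constant Included: The Complexity of Affine-Invariant Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

After $k$ steps, the Frank-Wolfe algorithm has error at most $2C_f/(k+2)$, where $C_f$ is the affine-invariant curvature constant. We prove that no first-order method improves this guarantee by any constant factor. On a polytope of dimension polynomial in $k$, an error of $(2-o(1))C_f/k$ is unavoidable, even for randomized methods that know the domain and have unlimited computing power.

We also find the optimal leading constant for two smaller classes. It is $1$ for functions that are smooth in an unknown Euclidean norm, and $\pi^2/16$ for convex quadratics. Frank-Wolfe iterations attain both.

For specific domains, we remove the logarithm from the Guzmán-Nemirovski lower bound on the cube. We also show that a martingale inequality governs when acceleration is possible without knowing a preconditioner.

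## 1. Introduction

We study the number of gradient evaluations needed to solve

$$\min_{x\in\mathcal D} f(x), \tag{1}$$

where $\mathcal D\subset\mathbb R^n$ is compact and convex, and $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. Write $x^*$ for a minimizer and $f^*=f(x^*)$. Our benchmark is the method of Frank & Wolfe (1956).

> **Algorithm 1** Frank-Wolfe
> Pick $x_0\in\mathcal D$. For $t=0,\dots,k-1$:
> $\quad s_t\in\arg\min_{s\in\mathcal D}\langle s,\nabla f(x_t)\rangle$
> $\quad x_{t+1}:=x_t+\gamma_t(s_t-x_t)$, with $\gamma_t:=\frac2{t+2}$
> Output $x_k$.

Jaggi (2013, Theorem 1) proved that

$$f(x_k)-f^*\le \frac{2C_f}{k+2}, \tag{2}$$

and stressed that neither the algorithm nor this bound depends on a norm or a preconditioner. Accelerated methods converge like $1/k^2$, but they need a suitable norm as input.

Can a method have both advantages? The sparsity lower bound in (Jaggi, 2013) does not decide this. It applies only to methods that add one atom per step, and it is smaller than (2) by a factor of $8$.

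**Contributions.** Our main result, Theorem 1, shows that (2) is asymptotically the best guarantee that any first-order method can have. Projections, momentum, memory and randomization cannot even lower the constant $2$.

The obstruction persists for least squares. There we determine the optimal error to be $(\pi^2/16+o(1))\,C_f/k$. It is attained by Frank-Wolfe with new step-sizes and a final reweighting of the atoms.

We then turn to individual domains. The rate $1/k$ is optimal up to an absolute constant on the cube and on five common matrix domains (Theorem 5). On several of these domains, quadratics can nevertheless be minimized at rate $\tilde O(C_f/k^2)$. Theorem 6 identifies the property of the domain that allows this.

**History and Related Work.** Lower bounds for methods that access the domain by linear minimization are given in (Clarkson, 2010; Jaggi, 2013; Lan, 2013), and recently in (Grimmer & Liu, 2026). They do not restrict the gradient complexity on a known domain.

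The closest earlier result is due to Guzmán & Nemirovski (2015). They proved a lower bound $\Omega(C_f/(k\log k))$ on the cube, using non-quadratic functions. Diakonikolas & Guzmán (2020) treated randomized methods, and d'Aspremont et al. (2018) gave affine-invariant accelerated methods for sufficiently regular domains. To our knowledge, no lower bound of larger order than $C_f/k^2$ was known for quadratics.

For unconstrained problems in a known Euclidean norm, the exact complexity was found by Kim & Fessler (2016) and Drori (2017). Constants for Frank-Wolfe-type methods have been studied by performance estimation in (Taylor et al., 2017), and under a different curvature constant in (arXiv:2612.33445). We credit the techniques we borrow where they are used.

## 2. Curvature and the Oracle Model

Let $B_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The *curvature constant* is

$$C_f:=\sup_{x,s\in\mathcal D,\ \gamma\in(0,1]}\ \tfrac{2}{\gamma^2}\,B_f\big(x+\gamma(s-x),x\big).$$

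For $H\succeq0$ write $\|v\|_H^2=v^THv$. The *preconditioned curvature* is

$$P_f:=\inf\big\{\operatorname{diam}_H(\mathcal D)^2\ :\ B_f(y,x)\le\tfrac12\|y-x\|_H^2\ \text{ for all }x,y\in\mathbb R^n\big\}.$$

This is the usual quantity $L\cdot\operatorname{diam}^2$, measured in the best Euclidean norm. We always have $C_f\le P_f$, with equality for quadratics. If the best $H$ is supplied, Nesterov's method has error $O(P_f/k^2)$.

A *method with $k$ queries* knows $\mathcal D$ and $k$. It adaptively obtains $f$ and $\nabla f$ at $k$ points of $\mathcal D$, and then outputs $\hat x\in\mathcal D$. It may be randomized, and all computation is free. For a class of objectives, the *minimax error* is

$$R_k:=\sup_{\mathcal D}\ \inf_{\text{methods}}\ \sup_{f}\ \mathbb E\,[f(\hat x)-f^*].$$

Lower bounds transfer along affine surjections $\pi:\mathcal D'\to\mathcal D$. Passing from $f$ to $f\circ\pi$ increases neither constant, and any method on $\mathcal D'$ can be simulated on $\mathcal D$.

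## 3. The Optimal Constants

**Theorem 1** (Exact Optimality). *As $k\to\infty$, the minimax errors are as follows.*

| | Objectives | $R_k$ | Attained by |
|---|---|---|---|
| (a) | convex, $C_f\le1$ | $(2+o(1))/k$ | Algorithm 1 |
| (b) | convex, $P_f\le1$ | $(1+o(1))/k$ | Algorithm 1 |
| (c) | convex quadratic, $C_f\le1$ | $(\pi^2/16+o(1))/k$ | Algorithm 2 |

*All three lower bounds hold on one polytope $\mathcal D_k\subset\mathbb R^n$ with $n=(k+1)^{24}$.*

We have not optimized the exponent $24$. The polytope has exponentially many vertices. Through barycentric coordinates, the lower bounds also hold on a unit simplex of exponential dimension.

**The Upper Bounds.** For quadratics we use the following variant. Put $\rho_t:=\cos\frac{\pi t}{2k}$ and $\lambda_t:=\rho_t-\rho_{t+1}$.

> **Algorithm 2** Frank-Wolfe with Cosine Weights
> Run Algorithm 1 with step-sizes $\gamma_t:=\lambda_t\rho_{t+1}/(1-\rho_{t+1}^2)$.
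> Output $\hat x:=\sum_{t<k}\lambda_ts_t$.

**Theorem 2** (Primal Convergence). *Algorithm 1 satisfies*

$$f(x_k)-f^*\le\frac{k+2\ln(k+1)}{k(k+1)}\,P_f .$$

*For convex quadratics, the error of Algorithm 2 is at most $\pi^2C_f/(8k)$. It is also at most $(\pi^2/16+o(1))\,C_f/k$, uniformly in $f$ and $\mathcal D$.*

The proof is in Appendix A. Together with (2), it gives the upper bounds of Theorem 1.

**Two Hard Functions.** From now on, $N:=k+1$ and $\eta:=N^{-2}$. Consider the simplex

$$\mathcal M:=\{\xi\in\mathbb R^N:\ 1\ge\xi_1\ge\dots\ge\xi_N\ge0\}.$$

Its vertices are the vectors $\mathbf 1_j$ consisting of $j$ ones followed by zeros, for $0\le j\le N$. We construct functions whose gradients uncover one new coordinate per query.

**Lemma 3** (Smooth Chain). *For large $N$ there are convex differentiable functions $F_1,\dots,F_N=:F$ on $\mathbb R^N$, where $F_t$ depends only on $\xi_1,\dots,\xi_t$, with these properties.*

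1. *If $|\xi_s|\le\eta$ for all $s\ge t$, then $F$ and $F_t$ have the same value and gradient at $\xi$.*
2. *If $|\xi_N|\le\eta$, then $F(\xi)\ge(2-o(1))/N$. If $\|\xi-\mathbf 1_N\|_\infty\le\eta$, then $F(\xi)\le\eta$.*
3. *On any domain within $\ell_\infty$-distance $\eta$ of $\mathcal M$, we have $C_F\le1+o(1)$ and $P_F\le2+o(1)$.*

For quadratics, we take the tridiagonal function of Nesterov (2004) and subtract the largest multiple of the squared norm that preserves convexity. We use $m$ copies of it. Let $e$ be the first basis vector of $\mathbb R^m$, put $y_0:=e$, and for $y_1,\dots,y_N\in\mathbb R^m$ define

$$Q(y):=\frac12\sum_{t=1}^N\|y_{t-1}-y_t\|^2-\frac\mu2\sum_{t=1}^N\|y_t\|^2,\qquad \mu:=4\sin^2\frac{\pi}{4N+2}.$$

Let $\mathcal Y$ be the Euclidean $\eta$-neighborhood of $\{(\xi_1e,\dots,\xi_Ne):\xi\in\mathcal M\}$.

**Lemma 4** (Quadratic Chain). *The function $Q$ is convex, and $C_Q\le2+o(1)$ on $\mathcal Y$. If $y\in\mathcal Y$ and $|\langle e,y_N\rangle|\le\eta$, then $Q(y)\ge-O(\eta)$. If $y$ is within distance $\eta$ of $(e,\dots,e)$, then $Q(y)\le-(\pi^2/8-o(1))/N$.*

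Both lemmas are proved in Appendix B.

**Hiding a Chain in a Known Domain.** Classical lower bounds hide the coordinates by a random rotation. Rotating $\mathcal M$ would not help here, because the method sees the domain.

Instead, the vertices of $\mathcal D_k$ encode all root-to-leaf paths in a tree. Each path defines a linear map that sends $\mathcal D_k$ approximately onto $\mathcal M$. The objective uses a random path, and a method learns only one level of it per query.

For quadratics there is a further difficulty, since exact gradients leak information about all levels at once. The extra $m-1$ copies mask this leak. Appendix C gives the proof.

## 4. Individual Domains

### 4.1. Domains that Map onto a Cube

**Theorem 5** (Lower Bound on the Cube). *Suppose $\mathcal D$ maps affinely onto $[-1,1]^n$.*

*If $n\ge k+1$, every deterministic method has error at least $\frac1{144(k+1)}$ on some $f$ with $C_f\le1$.*

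*If $n\ge ck^3\ln(k+1)$, for an absolute constant $c$, the same bound holds with probability at least $3/4$ for every randomized method.*

Taking diagonal entries, the theorem applies to the operator-norm ball, the max-norm ball, and the PSD matrices of bounded diagonal. Taking the first $n$ diagonal entries, it also applies to the Birkhoff polytope of order $2n$ and to the convex hull of the rotations of $\mathbb R^{n+1}$.

The proof in Appendix D uses a smoothed maximum that takes the order of its arguments into account.

### 4.2. Acceleration without the Preconditioner

Passing to the affine hull, assume that $\mathcal D$ has nonempty interior. Let $\sigma(w):=\max_{x\in\mathcal D}\langle w,x\rangle$, and for $S\succeq0$ define

$$\mathcal H:=\{H\succ0:\operatorname{diam}_H(\mathcal D)\le1\},\qquad V(S):=\inf_{H\in\mathcal H}\operatorname{tr}(H^{-1}S).$$

Let $\beta(\mathcal D)$ be the least constant such that

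$$\mathbb E\,\sigma\Big(\sum_td_t\Big)\le\beta(\mathcal D)\,\Big(\mathbb E\,V\Big(\sum_td_td_t^T\Big)\Big)^{1/2} \tag{3}$$

for all martingale difference sequences $(d_t)$ on finite probability spaces. This constant is affine invariant. Taking the supremum over the same sequences, define

$$\Psi(w,S):=\sup\ \mathbb E\Big[\sigma\Big(w+\sum_td_t\Big)-\tfrac1{16}V\Big(S+\sum_td_td_t^T\Big)\Big].$$

The function $\Psi$ is jointly convex. It replaces the linear subproblem in the next algorithm, where $g_t:=\nabla f(x_t)$.

> **Algorithm 3** Accelerated Variant
> Pick $x_0\in\mathcal D$ and $H_0\in\mathcal H$. Set $w_0:=0$ and $S_0:=H_0/n$. For $t=1,\dots,k$:
> $\quad s_t:=$ the $w$-component of a subgradient of $\Psi$ at $(w_{t-1}-tg_{t-1},\,S_{t-1})$
> $\quad x_t:=x_{t-1}+\frac2{t+1}(s_t-x_{t-1})$
> $\quad w_t:=w_{t-1}-tg_t,\qquad S_t:=S_{t-1}+t^2(g_t-g_{t-1})(g_t-g_{t-1})^T$

Computing $x_k$ takes $k$ gradients. We do not claim that $\Psi$ can be evaluated efficiently.

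**Theorem 6** (Acceleration Criterion).

*(a) If $P_f\le1$, Algorithm 3 satisfies $f(x_k)-f^*\le 11\,\beta(\mathcal D)^2/(k(k+1))$.*

*(b) Let $k\ge k_0(\mathcal D)$ and $r\ge r_0(\mathcal D,k)$. For every method on the Cartesian power $\mathcal D^r$, there is an $f$ with $P_f\le1$ on which the error is at least $\beta(\mathcal D)^2/(600(k+1)^2)$ with probability at least $1/2$.*

Consequently, a family of domains closed under Cartesian powers admits a uniform rate $O(P_f/k^2)$ if and only if $\beta$ is bounded on it. Appendix E contains the proof and the estimates of $\beta$ used in Table 1.

| Domain | Convex, $C_f\le1$ | $P_f\le1$, including quadratics |
|---|---|---|
| Cube, operator-norm ball, hull of rotations | $\Theta(1/k)$ | $O(\log^2n/k^2)$ |
| Birkhoff polytope | $\Theta(1/k)$ | $O(\log^4n/k^2)$ |
| Max-norm ball, PSD with bounded diagonal | $\Theta(1/k)$ | not determined here |
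| $\ell_p$ and Schatten-$p$ balls | depends on $p$ | $O(\log^2n/k^2)$ |

*Table 1.* Minimax errors on domains of vectors in $\mathbb R^n$ or of $n\times n$ matrices. The lower bounds assume that $n$ is large enough for Theorem 5.

## References

Carmon, Y, Duchi, J, Hinder, O, and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Chewi, S, de Dios Pont, J, Li, J, Lu, C, and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.

Clarkson, K. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Trans. Algorithms*, 2010.

Cuff, P. Soft covering with high probability. *ISIT*, 2016.

Cutkosky, A. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

d'Aspremont, A, Guzmán, C, and Jaggi, M. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.

Diakonikolas, J and Guzmán, C. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

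Drori, Y. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

Fan, K, Taussky, O, and Todd, J. Discrete analogs of inequalities of Wirtinger. *Monatsh. Math.*, 1955.

Foster, D, Rakhlin, A, and Sridharan, K. ZigZag: a new approach to adaptive online learning. *COLT*, 2017.

Foster, D, Rakhlin, A, and Sridharan, K. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.

Frank, M and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

Grimmer, B and Liu, N. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

Guzmán, C and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

Hytönen, T, van Neerven, J, Veraar, M, and Weis, L. *Analysis in Banach Spaces, Vol. I*. Springer, 2016.

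Jaggi, M. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

Joulani, P, Raj, A, György, A, and Szepesvári, C. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.

Kim, D and Fessler, J. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.

Lan, G. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

*Performance estimation for horizon-independent and non-Euclidean algorithm design.* arXiv:2612.33445, 2026.

Randrianantoanina, N. Non-commutative martingale transforms. *J. Funct. Anal.*, 2002.

Shamir, O and Zhang, T. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

Taylor, A, Hendrickx, J, and Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.

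## A. Primal Convergence

*Proof of Theorem 2.* By scaling and taking limits, we may assume that $f$ is $1$-smooth in a seminorm $|\cdot|=\|\cdot\|_H$ in which $\mathcal D$ has diameter at most $1$. For quadratics, $H$ is the Hessian. Jung's theorem gives a point $c$ with $|s-c|^2\le\frac12$ for all $s\in\mathcal D$. Put $r_t:=s_t-x_t$.

**Algorithm 1.** The errors $\varepsilon_t=f(x_t)-f^*$ satisfy $\varepsilon_{t+1}\le(1-\gamma_t)\varepsilon_t+\frac12\gamma_t^2|r_t|^2$. Multiplying by $(t+1)(t+2)$ and summing gives

$$k(k+1)\varepsilon_k\le2\sum_{t<k}(1-\gamma_t/2)|r_t|^2.$$

Expanding $|x_{t+1}-c|^2$ gives

$$(1-\gamma_t)|r_t|^2=|s_t-c|^2+\tfrac t2|x_t-c|^2-\tfrac{t+2}2|x_{t+1}-c|^2.$$

These terms sum to at most $k/2$. Since $\sum_{t<k}\gamma_t/2\le\ln(k+1)$, the first claim follows.

**Algorithm 2.** We compare each atom with an average of the later atoms, in the spirit of Shamir & Zhang (2013). Define $p_k:=x^*$, and for $t<k$ define $p_t$ by

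$$\rho_tp_t=\rho_{t+1}p_{t+1}+\lambda_ts_t.$$

Then $p_t\in\mathcal D$ and $p_0=\hat x$.

The linearization of $f$ at $x_t$ is $p\mapsto f(p)-\frac12|p-x_t|^2$. It is minimized over $\mathcal D$ at $s_t$, and $p_t$ lies between $s_t$ and $p_{t+1}$. With $v:=p_{t+1}-x_t$, we obtain

$$f(p_t)-\tfrac12|p_t-x_t|^2\le f(p_{t+1})-\tfrac12|v|^2. \tag{4}$$

We have $\rho_t(p_t-x_t)=\rho_{t+1}v+\lambda_tr_t$ and $p_{t+1}-x_{t+1}=v-\gamma_tr_t$. The choice of $\gamma_t$ cancels the cross terms in

$$|\rho_{t+1}v+\lambda_tr_t|^2+(1-\rho_{t+1}^2)|v-\gamma_tr_t|^2=|v|^2+\frac{\lambda_t^2|r_t|^2}{1-\rho_{t+1}^2}. \tag{5}$$

Let $\phi_t:=f(p_t)-\frac12(1-\rho_t^2)|p_t-x_t|^2$ and $\theta:=\pi/(2k)$. Since $\lambda_t\le\theta\sin((t+1)\theta)$, (4) and (5) give $\phi_t\le\phi_{t+1}+\frac12\theta^2|r_t|^2$. Moreover $\phi_0=f(\hat x)$ and $\phi_k\le f^*$. Hence

$$f(\hat x)-f^*\le\frac{\pi^2}{8k^2}\sum_{t<k}|r_t|^2.$$

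This proves the bound $\pi^2/(8k)$. It remains to show that $\sum_t|r_t|^2\le k/2+o(k)$.

Put $z_t:=x_t-x^*$. The optimality of $s_t$ and of $x^*$ gives $\langle z_t,s_t-x^*\rangle_H\le0$, so

$$|z_{t+1}|^2\le(1-\gamma_t)|z_t|^2+\gamma_t^2.$$

The step-sizes satisfy $\frac12\theta\cot((t+1)\theta)\le\gamma_t\le1/(t+1)$. Fix $\delta\in(0,\frac12)$. Uniformly for $t\ge\delta k$,

$$|z_t|^2\le k^{-1/2}+\exp\Big(-\sum_{\sqrt k\le j<\delta k}\gamma_j\Big)=o(1).$$

On $I:=[\delta k,(1-\delta)k]$ we have $1/\gamma_t=\tan(t\theta)/\theta+O_\delta(1)$. So the maximum and the total variation of $1/\gamma_t$ on $I$ are $O_\delta(k)$. Since $r_t=(z_{t+1}-z_t)/\gamma_t$, summation by parts gives $|\sum_{t\in I}r_t|=o(k)$. Finally,

$$|r_t|^2\le|s_t-c|^2-2\langle r_t,x_t-c\rangle_H\le\tfrac12-2\langle r_t,x^*-c\rangle_H+2|z_t|.$$

Sum this over $I$ and use $|r_t|\le1$ elsewhere. We get $\sum_t|r_t|^2\le k/2+2\delta k+o(k)$. Now let $\delta\to0$. ∎

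## B. The Two Chains

*Proof of Lemma 3.* As in (Guzmán & Nemirovski, 2015; Drori, 2017), we smooth a maximum of affine functions. The constant comes from the choice of their slopes and correlations. Let $e_1,\dots,e_N$ be the standard basis, and put

$$\vartheta:=1-N^{-2/3},\qquad h_t:=\frac{2-N^{-1/12}}{t+N^{5/6}},\qquad u_t:=h_t\sum_{r\le t}\vartheta^{t-r}e_r .$$

With $\xi_0:=1$, define the affine map $z=z(\xi)$ by $z_t:=(1-\xi_t)-\vartheta(1-\xi_{t-1})$. Telescoping gives $\langle u_t,z\rangle=h_t(1-\xi_t)$. Let $K_t:=\operatorname{conv}(u_1,\dots,u_t)$ and

$$F_t(\xi):=\max_{u\in K_t}\ \langle u,z\rangle-\tfrac12\|u\|^2 .$$

As a function of $z$, this is convex and $1$-smooth. Its gradient is the projection of $z$ onto $K_t$.

*Property 1.* We have $h_{s+1}/h_s\ge1-N^{-5/6}\ge\vartheta$. For $r\le s$, therefore,

$$\langle u_r,u_s-u_{s+1}\rangle\le\frac{h_r\vartheta^{s-r}(h_s-\vartheta h_{s+1})}{1-\vartheta^2}\le\frac{h_s(h_s-\vartheta h_{s+1})}{1-\vartheta^2}=\frac{h_s^2}2\big(1+O(N^{-1/6})\big).$$

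On the other hand,

$$h_s-h_{s+1}=\frac{h_sh_{s+1}}{2-N^{-1/12}}\ge\frac{h_s^2}2\big(1+\tfrac12N^{-1/12}-O(N^{-5/6})\big).$$

For large $N$ we have $h_s\ge1/N$, and so

$$h_s-h_{s+1}-\langle u_r,u_s-u_{s+1}\rangle\ge2\eta h_s\qquad(r\le s<N). \tag{6}$$

Suppose $|\xi_s|\le\eta$ for all $s\ge t$, and let $u$ be the projection of $z$ onto $K_t$. By (6), the numbers $\langle z-u,u_s\rangle=h_s(1-\xi_s)-\langle u,u_s\rangle$ are nonincreasing for $s\ge t$. For $s>t$ it follows that

$$\langle z-u,u_s-u\rangle\le\langle z-u,u_t-u\rangle\le0.$$

Thus $u$ is also the projection of $z$ onto $K_N$.

*Property 2.* We have $\|u_t\|^2\le N^{2/3}h_t^2$. If $|\xi_N|\le\eta$, then

$$F(\xi)\ge h_N(1-\eta)-\tfrac12\|u_N\|^2=(2-o(1))/N.$$

If $\|\xi-\mathbf 1_N\|_\infty\le\eta$, then $F(\xi)\le h_1\eta\le\eta$.

*Property 3.* We have $z(\mathbf 1_N)=0$, and $\|z(\mathbf 1_j)-e_{j+1}\|\le N^{-1/6}$ for $j<N$. So the image of the domain under $z$ lies in the ball of radius $1+o(1)$ about $0$, and has diameter at most $\sqrt2+o(1)$. This bounds $P_F$.

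For $C_F$, regard $F$ as a function of $z$. Let $z,s$ lie in the image, put $y:=z+\gamma(s-z)$, and let $\bar u$ be the projection of $z$ onto $K_N$. Since $\langle u-\bar u,z-\bar u\rangle\le0$ for $u\in K_N$,

$$\begin{aligned}B_F(y,z)&=\max_{u\in K_N}\ \langle u-\bar u,y-\bar u\rangle-\tfrac12\|u-\bar u\|^2\\&\le\max_u\ \gamma\langle u-\bar u,s-\bar u\rangle-\tfrac12\|u-\bar u\|^2=\tfrac{\gamma^2}2\|s-\bar u\|^2 .\end{aligned}$$

As $\|\bar u\|\le2N^{-1/2}$, we get $C_F\le1+o(1)$. ∎

*Proof of Lemma 4.* The inequality of Fan et al. (1955) states that

$$\sum_{t=1}^N(a_t-a_{t-1})^2\ge\mu\sum_{t=1}^Na_t^2\qquad\text{whenever }a_0=0.$$

Hence $Q$ is convex. Its Hessian form at a direction $\Delta$, with $\Delta_0=0$, is at most $\sum_t\|\Delta_{t-1}-\Delta_t\|^2\le4\|\Delta\|^2$. A difference of two vertices of $\mathcal M$ has at most two unit jumps. Therefore $C_Q\le(\sqrt2+4\eta)^2$.

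On $\mathcal Y$ we have $\|\nabla Q\|=O(1)$, so moving by $O(\eta)$ changes $Q$ by $O(\eta)$. A point of $\mathcal Y$ with $|\langle e,y_N\rangle|\le\eta$ is within $3\eta$ of some $(\xi_te)_t$ with $\xi\in\mathcal M$ and $\xi_N=0$. There $Q\ge0$, by the same inequality applied to $a_t=\xi_{N-t}$. Finally,

$$Q(e,\dots,e)=-\mu N/2=-(\pi^2/8-o(1))/N.\qquad∎$$

## C. The Lower Bounds of Theorem 1

We draw $f$ at random. It suffices to show that every deterministic method has the claimed error with probability $1-o(1)$, while $f$ obeys the curvature bound of Lemma 3 or Lemma 4. Averaging over the random bits of a method and rescaling $f$ then proves the theorem. Denote the queries by $x_1,\dots,x_k$ and the output by $x_N$.

### C.1. The Polytope

Put $n:=N^{24}$, $m:=N^{17}$ and $b:=\lceil\exp(N^{14})\rceil$. Take the rooted $b$-ary tree of depth $N$. Give each non-root node $v$ an independent vector $c_v$ drawn from $\Gamma:=\mathcal N(0,I_n)$. For large $N$, the following two properties hold with positive probability. We fix such a choice.

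- **(G1)** For all nodes $v,v'$, we have $|\langle c_v,c_{v'}\rangle/n-1_{v=v'}|\le N^{-4}$.
- **(G2)** At each internal node, the empirical distribution $\nu$ of the children's vectors satisfies $|\nu(A)-\Gamma(A)|\le b^{-1/3}$ for all sets $A=\{p>0\}$, where $p$ is a polynomial of degree at most $2$.

Indeed, (G1) fails for a given pair with probability $\exp(-\Omega(N^{16}))$, and there are $\exp(O(N^{15}))$ pairs. The sets in (G2) have VC dimension at most $(n+1)^2$. By the Vapnik-Chervonenkis inequality, (G2) fails at a given node with probability at most $8(b+1)^{(n+1)^2}\exp(-b^{1/3}/32)=o(b^{-N})$.

For a leaf $w$, let $a_w:=\frac1n\sum_vc_v$, summed over the path to $w$. Define

$$\mathcal D_k:=\operatorname{conv}\{a_w:\ w\text{ a leaf}\}.$$

Draw a uniform root-to-leaf path $v_1,\dots,v_N$, and put $\xi_t(x):=\langle c_{v_t},x\rangle$. For a convex combination $x=\sum_w\lambda_wa_w$, let $\lambda(v)$ be the total weight of the leaves in the subtree of $v$. By (G1),

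$$|\xi_t(x)-\lambda(v_t)|\le N^{-3},\qquad\|x\|^2\le2N/n. \tag{7}$$

The vector $(\lambda(v_t))_t$ lies in $\mathcal M$. It equals $\mathbf 1_N$ at the vertex $a_{v_N}$.

### C.2. Parts (a) and (b)

Let $f:=F\circ\xi$. We use the standard zero-chain argument; see Carmon et al. (2020).

Run the method with query $t$ answered by $F_t\circ\xi$. Then $x_t$ depends only on $v_1,\dots,v_{t-1}$, and we may choose its weights $\lambda$ to depend only on these nodes too. Hence $\mathbb E\,\lambda(v_t)\le1/b$. Also $\lambda(v_s)\le\lambda(v_t)$ for $s\ge t$.

By Markov's inequality and (7), with probability $1-o(1)$ we have $|\xi_s(x_t)|\le\eta$ for all $s\ge t$. On this event, Lemma 3 shows that the run coincides with the run on $f$, and that $f(x_N)-f^*\ge(2-o(1))/N$. The same lemma gives $C_f\le1+o(1)$ and $P_f\le2+o(1)$. ∎

### C.3. Part (c)

Let $Z_t\in\mathbb R^{m\times n}$ have first row $(c_{v_t}+\zeta_t)/\sqrt2$. The vectors $\zeta_t$ and all other rows are independent standard Gaussians. Define

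$$y_t(x):=\sqrt2\,Z_tx,\qquad f(x):=Q(y(x)).$$

For a fixed leaf $w$, the squared distance from $y(a_w)$ to $(\xi_t(a_w)e)_t$ is at most $2\|a_w\|^2$ times a $\chi^2$ variable with $mN$ degrees of freedom. With probability $1-o(1)$, this is

$$O\big(\tfrac Nn(mN+N\ln b)\big)=O(N^{-5})$$

for all leaves simultaneously. Then $y(\mathcal D_k)\subset\mathcal Y$, and $y(a_{v_N})$ is within $\eta$ of $(e,\dots,e)$. By Lemma 4, it remains to prove that

$$|\langle e,y_N(x_N)\rangle|\le\eta\quad\text{with probability }1-o(1). \tag{8}$$

**A stronger oracle.** Write $\Pi_U$ for the orthogonal projection onto $U$, and start with $U_0:=\{0\}\subset\mathbb R^m$. In round $i$, the oracle does the following.

1. It reveals $Z_sx_i$ for all $s\ge i$, and sets $U_i:=U_{i-1}+\operatorname{span}\{Z_sx_i:s\ge i\}$. If $\|\Pi_{U_i}e\|^2-\|\Pi_{U_{i-1}}e\|^2>N^{-14}$, it *halts* for good.
2. It reveals $\Pi_{U_i}Z_s$ for all $s>i$.
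3. It reveals $v_i$ and the whole matrix $Z_i$.

Unless the oracle halts, this determines $f(x_i)$ and $\nabla f(x_i)=\sqrt2\sum_sZ_s^T\,\partial Q/\partial y_s$. Indeed, all $y_s(x_i)$ are known, $Z_s$ is known for $s\le i$, and $\partial Q/\partial y_s\in U_i$ for $s>i$.

Treat the output as the query of round $N$. Let $\tau_i$ be the transcript up to step 1 of round $i$, or up to an earlier halt.

**Hybrid distributions.** Under $\mathbb P_j$, generate levels $1,\dots,j$ as above, and let $Z_{j+1},\dots,Z_N$ be independent standard Gaussian matrices. The true distribution is $\mathbb P_N$. The transcript $\tau_j$ is defined under both $\mathbb P_{j-1}$ and $\mathbb P_j$.

When a standard Gaussian vector is observed through adaptive linear measurements, its unobserved component remains standard Gaussian. This fact, and the use of repeated eigenvalues, are familiar from matrix-vector lower bounds such as (Chewi et al., 2023).

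Thus, under $\mathbb P_{j-1}$ and at any stage up to $\tau_j$, the matrices $Z_s$ with $s\ge j$ have the conditional form

$$Z_s=\text{known matrix}+\Pi_{U^\perp}G_s\Pi_{X^\perp}. \tag{9}$$

Here the $G_s$ are independent standard Gaussian matrices, $X$ is the span of the queries answered so far, and $U$ is the last subspace used in step 2. The halting rule ensures that $\|\Pi_Ue\|^2\le N^{-13}$.

Let $g:=Z_j^Te$. By (9), its conditional law is $\mathcal N(\bar g,I-E)$, where $I-E=\|\Pi_{U^\perp}e\|^2\,\Pi_{X^\perp}$. Since $\mathbb E\|g\|^2=n$,

$$0\preceq E\preceq I,\qquad\operatorname{tr}E\le N+nN^{-13}\le2N^{11},\qquad\mathbb E\|\bar g\|^2=\mathbb E\operatorname{tr}E. \tag{10}$$

**Lemma 7** (One Level is Invisible). *The laws of $\tau_j$ under $\mathbb P_{j-1}$ and $\mathbb P_j$ have total variation distance $O(N^{-3})$.*

*Proof.* This is a soft-covering argument; compare Cuff (2016). Condition on $v_1,\dots,v_{j-1}$. Let $\nu$ be the distribution in (G2) at $v_{j-1}$, where $v_0$ is the root.

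Under $\mathbb P_{j-1}$, introduce $c:=(g+g')/\sqrt2$, with $g'\sim\Gamma$ independent of everything else. Given $\tau_j$, the law of $c$ is $\mathcal N(\bar g/\sqrt2,\,I-E/2)$. Let $\Lambda(\tau_j,\cdot)$ be its density relative to $\Gamma$. This density is the exponential of a quadratic polynomial.

Let $q(c,g)$ be the density of $\mathcal N(c/\sqrt2,I/2)$ at $g$, relative to $\Gamma$. It is symmetric in its two arguments. Hence $\mathbb E_{j-1}[q(c_0,g)\mid\tau_j]=\Lambda(\tau_j,c_0)$ for every fixed $c_0$.

Passing from $\mathbb P_{j-1}$ to $\mathbb P_j$ multiplies the density of the matrices by $\int q(c_0,g)\,d\nu(c_0)$. So the likelihood ratio of the transcripts is $\int\Lambda\,d\nu$. Applying (G2) to the level sets of $\Lambda$ gives

$$\int\Lambda\,d\nu\ge\int\min(\Lambda,b^{1/4})\,d\Gamma-b^{-1/12}.$$

The total variation distance is therefore at most $\mathbb P_{j-1}[\Lambda(\tau_j,c)>b^{1/4}]+b^{-1/12}$.

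The mutual information between $c$ and $\tau_j$ is

$$\mathbb E\ln\Lambda(\tau_j,c)=-\tfrac12\mathbb E\ln\det(I-E/2)\le N^{11},$$

by (10). The negative part of $\ln\Lambda$ has expectation at most $1$, because $-t\ln t\le1$. Markov's inequality now bounds the probability by $4(N^{11}+1)/\ln b=O(N^{-3})$. ∎

**Conclusion.** By Lemma 7, the laws of $\tau_i$ under $\mathbb P_N$ and $\mathbb P_{i-1}$ differ by $O(N^{-2})$.

Consider step 1 of round $i$ under $\mathbb P_{i-1}$. All earlier vectors $Z_sx_l$, with $l<i\le s$, lie in $U_{i-1}$. By (9), the components of the vectors $Z_sx_i$ in $U_{i-1}^\perp$ are therefore independent centered isotropic Gaussians, possibly zero.

These components span a uniformly random subspace of dimension at most $N$, inside a space of dimension at least $m-N^2$. So the expected increase of $\|\Pi_Ue\|^2$ is at most $N/(m-N^2)$, and the oracle halts in round $i$ with probability $O(N^{-2})$. Summing over the rounds, it halts under $\mathbb P_N$ with probability $O(1/N)$.

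Finally, work under $\mathbb P_{N-1}$, just before round $N$, and put $x_N:=0$ if the oracle has halted. By (7) and (10),

$$\mathbb E\langle g,x_N\rangle^2\le(2N^{11}+1)\cdot2N/n=O(N^{-12}).$$

Since $\langle e,y_N(x_N)\rangle=\sqrt2\langle g,x_N\rangle$, Markov's inequality and Lemma 7 give (8). This completes the proof of Theorem 1. ∎

## D. The Cube

**Lemma 8** (Ordered Smooth Maximum). *There are convex differentiable functions $\Phi_t:\mathbb R^t\to\mathbb R$ with these properties.*

1. *$B_{\Phi_t}(y',y)\le\frac92\|y'-y\|_\infty^2$.*
2. *If $y\in\mathbb R^N$ and $y_s\le y_t+\frac14$ for all $s>t$, then $\Phi_N$ and $\Phi_t(y_1,\dots,y_t)$ have the same value and gradient at $y$.*
3. *$\max_s(y_s-s+1)\le\Phi_t(y)\le\max_sy_s$.*

*Proof.* For $p$ in the unit simplex $\Delta_t$, define a probability distribution on the positive integers by $q_s:=\sum_{r\le s}2^{r-s-1}p_r$. Put

$$R(p):=2\ln2+\sum_{s\ge1}q_s\ln q_s,\qquad\Phi_t(y):=\max_{p\in\Delta_t}\ \sum_sp_s(y_s-s+1)-R(p).$$

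Since $p_s=2q_s-q_{s-1}$, we have $\|p-p'\|_1\le3\|q-q'\|_1$. By Pinsker's inequality, $R$ is $\frac19$-strongly convex in $\ell_1$. Conjugate duality gives property 1.

Let $p$ be the maximizer for $\Phi_t$, padded with zeros. Then $p_1>0$, because $q\ln q$ has infinite slope at $0$. So all $q_s$ are positive, and $R$ is differentiable at $p$.

For $s\ge t$ we have $q_s=2^{t-s}q_t$. Hence $\partial_sR(p)=\partial_tR(p)-(s-t)\ln2$. For $s>t$, the partial derivative of the maximand in $p_s$, minus that in $p_t$, equals

$$y_s-y_t-(s-t)(1-\ln2)<0.$$

Thus $p$ is also the maximizer for $\Phi_N$, which is property 2.

The lower bound in property 3 holds because $R$ vanishes at the vertices. The upper bound follows from $\Phi_t(0)=\Phi_1(0)=0$. ∎

**Lemma 9** (Random Chains). *Let $\ell_1,\dots,\ell_N$ be random linear functions adapted to a filtration $(\mathcal G_t)$. Suppose that $\mathbb P[|\ell_t(x)|>\frac18]\le\frac1{4N^2}$ for every $\mathcal G_{t-1}$-measurable $x\in\mathcal D$. Then for $f:=\Phi_N(\ell_1,\dots,\ell_N)$, every method has $f(\hat x)\ge-N$ with probability at least $3/4$.*

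*Proof.* Fix the random bits of the method, and answer query $t$ with $\Phi_t(\ell_1,\dots,\ell_t)$. Then $x_t$ is $\mathcal G_{t-1}$-measurable. With probability at least $3/4$, we have $|\ell_s(x_t)|\le\frac18$ for all $s\ge t$. On this event, Lemma 8 shows that the run agrees with the run on $f$, and that $f(x_N)\ge-N$. ∎

*Proof of Theorem 5.* It suffices to treat the cube. In both cases we take $f=\Phi_N(\ell_1,\dots,\ell_N)$.

For a deterministic method, let $i_t$ be the unused coordinate where $x_t$ is largest in absolute value, and let $\epsilon_t\in\{\pm1\}$ be the sign of that entry. Put $\ell_t(x):=2N\epsilon_tx_{i_t}$. By Lemma 8, answering query $t$ with $\Phi_t$ is consistent with $f$, and $f(x_N)\ge-N$.

For a randomized method, take $N$ disjoint blocks of $J$ coordinates. Put $\ell_t(x):=\frac{2N}J\sum_{j\in\text{block }t}\epsilon_jx_j$, with independent random signs. By Hoeffding's inequality, Lemma 9 applies for some $J=O(N^2\ln N)$.

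In both cases $f^*\le-2N$ and $C_f\le9(4N)^2=144N^2$. Dividing $f$ by $144N^2$ proves the theorem. ∎

## E. The Acceleration Criterion

*Proof of Theorem 6(a).* We combine the Burkholder method of Foster et al. (2017; 2018) with optimistic averaging (Cutkosky, 2019; Joulani et al., 2020).

Write $\beta=\beta(\mathcal D)$. Testing (3) on a single step $\pm g$ shows that $\beta\ge\frac12$. By (3) and the monotonicity of $V$,

$$\sigma(w)-\tfrac1{16}V(S)\le\Psi(w,S)\le\sigma(w)+4\beta^2. \tag{11}$$

The function $\Psi$ is jointly convex because $V$ is concave. Let $(s,T)$ be a subgradient at $(w,S)$, where $S\succ0$. Since $\Psi(w+w',S)\le\Psi(w,S)+\sigma(w')$ for all $w'$, we have $s\in\mathcal D$.

Fix a vector $d$ and a number $p>0$. Starting a martingale with a centered step that takes the values $d$ and $-pd$ shows that

$$p\,\Psi(w+d,S+dd^T)+\Psi(w-pd,S+p^2dd^T)\le(1+p)\Psi(w,S).$$

Bound the second term from below using the subgradient, divide by $p$, and let $p\to0$. This gives

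$$\Psi(w+d,S+dd^T)\le\Psi(w,S)+\langle s,d\rangle. \tag{12}$$

Apply (12) with $d_t:=-t(g_t-g_{t-1})$, and then use convexity in $w$:

$$\Psi(w_t,S_t)\le\Psi(w_{t-1}-tg_{t-1},S_{t-1})+\langle s_t,d_t\rangle\le\Psi(w_{t-1},S_{t-1})-t\langle s_t,g_t\rangle.$$

Summing and using (11) yields

$$\sum_{t=1}^kt\langle g_t,s_t-x^*\rangle\le4\beta^2+\tfrac1{16}V(S_k). \tag{13}$$

Let $H_f$ witness $P_f\le1$, and put $H:=(H_f+H_0)/2\in\mathcal H$. Then $f$ is $2$-smooth in $\|\cdot\|_H$, so $B_f(x_{t-1},x_t)\ge\frac14\|g_t-g_{t-1}\|_{H^{-1}}^2$.

Put $A_t:=t(t+1)/2$, so that $A_tx_t=A_{t-1}x_{t-1}+ts_t$. Convexity gives

$$A_t(f(x_t)-f^*)-A_{t-1}(f(x_{t-1})-f^*)\le t\langle g_t,s_t-x^*\rangle-A_{t-1}B_f(x_{t-1},x_t).$$

For $t\ge2$, the subtracted term is at least $\frac1{16}\|d_t\|_{H^{-1}}^2$. Moreover $V(S_k)\le2+\sum_t\|d_t\|_{H^{-1}}^2$ and $\|d_1\|_{H^{-1}}^2\le4$. Summing and using (13), we obtain

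$$A_k(f(x_k)-f^*)\le4\beta^2+\tfrac38\le\tfrac{11}2\beta^2.\qquad∎$$

*Proof of Theorem 6(b).* Put $\beta':=0.99\,\beta$. By the definition of $\beta$, there are martingale differences $d_1,\dots,d_T$, a random $\bar x\in\mathcal D$ and a random $H\in\mathcal H$ such that

$$\mu_t:=\mathbb E\langle d_t,\bar x\rangle,\qquad\omega_t^2:=\mathbb E\|d_t\|_{H^{-1}}^2$$

satisfy $\sum_t\mu_t\ge\beta'$ and $\sum_t\omega_t^2=1$. Discard the steps with $\mu_t\le0$. Cauchy-Schwarz gives $\sum_t\mu_t^2/\omega_t^2\ge\beta'^2$.

Let $N\ge T$ and $\Delta:=\beta'/\sqrt{2N}$. Put $m_t:=\lfloor\mu_t^2/(\omega_t\Delta)^2\rfloor$, so that $\sum_tm_t\ge2N-T\ge N$. Replace step $t$ by the $m_t$ steps

$$\frac{\sqrt{m_t}}{\omega_t}\,d_t\,1_{J_t=i},\qquad i=1,\dots,m_t,$$

where the $J_t$ are independent and uniform on $\{1,\dots,m_t\}$. These are martingale differences in their own filtration. Keep $N$ of them and call them $\delta_1,\dots,\delta_N$. Each satisfies $\mathbb E\|\delta_t\|_{H^{-1}}^2=1$ and $\mathbb E\langle\delta_t,\bar x\rangle\ge\Delta$.

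Take $r$ independent copies $(\delta^j,\bar x^j,H^j)$ of this construction. On $\mathcal D^r$, define

$$\ell_t(x):=-\frac{4N}{\Delta r}\sum_{j=1}^r\langle\delta_t^j,x^j\rangle,\qquad f:=\Phi_N(\ell_1,\dots,\ell_N).$$

If $x$ is determined by the earlier steps, then $\ell_t(x)$ has mean zero and variance $O(1/r)$. So Lemma 9 applies for large $r$.

By the law of large numbers, with probability tending to $1$ as $r\to\infty$, all $t$ satisfy

$$\ell_t(\bar x^1,\dots,\bar x^r)\le-2N,\qquad\frac1r\sum_j\|\delta_t^j\|_{(H^j)^{-1}}^2\le2.$$

On this event $f^*\le-2N$. Also $\ell_t(v)^2\le32N^2\Delta^{-2}\|v\|_{\bar H}^2$, where $\bar H:=\frac1r\bigoplus_jH^j$ gives $\mathcal D^r$ diameter at most $1$. Hence

$$P_f\le288N^2/\Delta^2=576N^3/\beta'^2.$$

With probability more than $1/2$, this bound holds and the error is at least $N$. Rescaling $f$ completes the proof. ∎

**Estimates for Table 1.** The UMD constant $u(X)$ of a normed space $X$ is the least $u$ such that

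$$\mathbb E\Big\|\sum_td_t\Big\|^2\le u^2\,\mathbb E\Big\|\sum_t\epsilon_td_t\Big\|^2$$

for all martingale differences and all signs $\epsilon_t$. Apply this to the norm $\|w\|=\sigma(w)+\sigma(-w)$, which is at most $\|w\|_{H^{-1}}$ for every $H\in\mathcal H$. Averaging over the signs gives $\beta(\mathcal D)\le u$.

We use the following facts from (Hytönen et al., 2016, Chapter 4), where $q'$ is the exponent conjugate to $q$.

- The constant $u$ is invariant under duality and does not increase on subspaces.
- Under a change of norm, $u$ changes by at most the distortion.
- $u(\ell_q(X))=O(\max(q,q'))\,u(X)$.

The Schatten $q$-class also has $u=O(\max(q,q'))$ (Randrianantoanina, 2002). In size $n$, moving $q$ into the range $\max(q,q')\le2+\ln n$ costs only a constant distortion. So $\beta=O(\log n)$ for all $\ell_p$ balls and all Schatten balls.

For $n\ge3$, the support function of the rotation matrices lies between $\frac13$ and $1$ times the trace norm. The same bound therefore holds for their convex hull.

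For the Birkhoff polytope, $\mathcal D-\mathcal D$ consists of the matrices whose rows and columns all have sum zero and $\ell_1$-norm at most $2$. This is a ball in a subspace of $\ell_\infty^{2n}(\ell_1^n)$, so $\beta=O(\log^2n)$.
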